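# Wavelet Bases are Not Optimal Bases for Analytic Singularities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider bounded functions on the circle that are analytic away from $K$ unknown points, with radius of analyticity proportional to the distance from those points. An orthonormal basis designed for the accuracy $\varepsilon$ needs order $K\log^2(1/\varepsilon)$ coefficients to represent them. We construct one basis that attains this order for every $K$ and all small $\varepsilon\le 1/K$. For fixed $K$ its $n$-term error is $\exp(-c\sqrt n)$, the rate of rational and $hp$ approximation. On Besov classes it is equivalent to Meyer's basis.

No periodized wavelet basis, with a real generator obeying a mild decay condition, attains this rate. For almost every translate of a square-root singularity, its errors satisfy $\sum(\log c_n)^2/n^2<\infty$. We give an exact summability test for the loss that wavelets must suffer. Finally, if all accuracies and all $K\le K_0$ are to be served at once, the least possible loss among orthonormal bases has order $\log\log K_0$, and the same new basis attains it.

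**Key Words.** Mallat's Heuristic, root-exponential approximation, nonstationary wavelets, logarithmic integral, Fejér–Riesz factorization, minimax estimation.

## 1 Introduction

Mallat's Heuristic asserts that smooth wavelets are the best bases for objects made of singularities at unknown positions. Donoho [8] turned it into a theorem. He measured compression by the critical exponent, that is, by the power of $n$ in the $n$-term error, and showed that no orthonormal basis improves this exponent over $\ell^1$-superpositions of singularities.

The most familiar singularities, such as $|t|^\alpha$ and $\log|t|$, are analytic away from the singular point. For a function with finitely many of them, the error in Meyer's basis falls faster than every power of $n$, and the critical exponent no longer separates good bases from the best. There is still a natural standard of comparison. Rational functions and splines of variable degree approximate such singularities with error $\exp(-c\sqrt n)$ [15, 7], but they place their poles or knots according to the function. Can a basis chosen in advance do as well, and is it a wavelet basis?

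We show that a fixed orthonormal basis can do as well, and that it cannot be a wavelet basis. The reason is a budget. To reach accuracy $e^{-L}$ with order $L^2$ terms, a typical one of the first $L$ scales may contribute only order $L$ coefficients. The generator must therefore look exponentially localized at accuracy $e^{-L}$. The logarithmic integral of a Hardy function allows this at only boundedly many dyadic values of $L$. A wavelet basis has one generator, and so one budget for all accuracies. A basis whose generator changes with the scale has a new budget at each scale.

The same budget binds every element of every orthonormal basis. This will give the exact order of the price of not knowing the number of singularities.

## 2 The Cost of Compressing Analytic Singularities

Let $\mathbf T=\mathbf R/\mathbf Z$ and $e(t)=e^{2\pi it}$. On $\mathbf T$, $|t|$ is the distance to $0$. Functions may be complex, and $\hat g(\xi)=\int g(x)e(-x\xi)\,dx$. Fix $\rho\in(0,1/2]$. Positive constants $c,C$ may change from line to line and, unless we say otherwise, depend only on $\rho$.

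**Definition 1** *The class $\mathcal A_K$ consists of those $f$ for which there is a nonempty $S\subset\mathbf T$, $\#S\le K$, with the following property. For each $t\notin S$, $f$ extends holomorphically, with modulus at most $1$, to the disc $|z-t|<\rho\,d(t)$, where $d(t)=\operatorname{dist}(t,S)$.*

Up to a constant factor, $\mathcal A_K$ contains the $K$-term superpositions of [8, Definitions 5 and 6] of degree $\alpha\ge0$, when the derivative bounds there are imposed at all orders. Our running example is
$$\sigma(t)=\sqrt{1-e(t)} .$$
Every translate of $\sigma/3$ lies in $\mathcal A_1$, and so do its real and imaginary parts.

Let $\theta=(\theta_i)$ be the coefficients of $f$ in an orthonormal basis $\Phi$ of $L^2(\mathbf T)$. As in [8], $c_n(f,\Phi)$ is the $\ell^2$ norm of what remains after the $n$ largest coefficients are removed. For an integer $L$, the cost of accuracy $e^{-L}$ is
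$$n_\Phi(K,L)=\min\{n:\ c_n(f,\Phi)\le e^{-L}\ \text{ for all } f\in\mathcal A_K\}.$$
We always take $L\ge L_0$, a sufficiently large constant.

Our lower bounds use the soft count
$$Z(\delta,f)=\sum_i\min(1,|\theta_i|^2/\delta^2)\le n+c_n(f,\Phi)^2/\delta^2 .\tag{1}$$
They also use a consequence of the Paley–Zygmund inequality: for independent random signs,
$$\mathbb E\min\Big(1,\Big|\sum_l\pm a_l\Big|^2\Big)\ge c\min\Big(1,\sum_l|a_l|^2\Big).\tag{2}$$
The hypercube argument of Kashin [12] and Donoho [8] supplies the benchmark.

**Lemma 2** *For integers $M,K\ge1$, the class $\mathcal A_K$ contains a hypercube of real functions with dimension $K(2M^2+1)$ and half-side $e^{-4M}K^{-1/2}$. Every orthonormal basis satisfies $n_\Phi(K,L)\ge cKL^2$.*

**Proof.** Put $w(t)=\log(t/(1-t))$ on $(0,1)$, and consider $g=\sum_{|k|\le M^2}a_ke^{ikw/M}$. On the discs $|z-t|<\frac12\min(t,1-t)$ we have $|\operatorname{Im}w|\le\pi/3$, so $|g|\le\sqrt3\,Me^{\pi M/3}\|a\|_2$. Since $dt/dw\ge e^{-|w|}/4$, integration over $|w|\le\pi M$ gives
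$$\|g\|_2^2\ge\tfrac{\pi M}{2}e^{-\pi M}\|a\|_2^2 .$$
Hence $|g|\le e^{3M}\|g\|_2$ on the discs.

These functions form a space of dimension $2M^2+1$ that is closed under conjugation. Take a real orthonormal basis of it. Any combination with coefficients at most $e^{-4M}$ is bounded by $1$ on the discs. Transplanting this basis to each of $K$ equal arcs gives the hypercube, with orthonormal axes $(g_l)$.

Let $f$ be a random vertex and let $\delta$ be the half-side. By (2), Bessel's inequality and Parseval's identity,
$$\mathbb E Z(\delta,f)\ge c\sum_i\sum_l|\langle g_l,\phi_i\rangle|^2\ge cKM^2 .$$
With $M=\lfloor L/4\rfloor$, (1) gives $n_\Phi(K,L)\ge cKM^2-K$. ∎

In Section 5 we will see that a basis depending on $L$ attains this bound. Thus
$$\inf_\Phi n_\Phi(K,L)\asymp KL^2,\qquad K\ge1,\ L\ge L_0.\tag{3}$$

## 3 Main Results

**Theorem 3** *There is an orthonormal basis $\mathcal B$ of real trigonometric polynomials, independent of $\rho$, $K$ and $L$, such that for $L\ge L_0$,*
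$$n_{\mathcal B}(K,L)\le CKL^2\qquad\text{if } L\ge\log K,\tag{4}$$
$$n_{\mathcal B}(K,L)\le CKL^2\log\log(K+16)\qquad\text{for all }K.\tag{5}$$
*The change of coordinates between $\mathcal B$ and a smooth periodic Meyer basis is bounded, in both directions, on every Besov sequence space $b^s_{p,q}$ and on every weak $\ell^p$ space.*

For fixed $K$, (4) says that $c_n(f,\mathcal B)\le\exp(-c\sqrt{n/K})$ on $\mathcal A_K$ for all large $n$. By the last assertion, every class has the same critical exponent in $\mathcal B$ as in Meyer's basis.

The rate extends to unbounded singularities. Suppose $f$ is holomorphic and bounded by $|t|^\alpha$ on each disc $|z-t|<\rho|t|$, where $-1/2<\alpha<0$. Then $h^{-\alpha}f1_{\{|t|>h\}}\in\mathcal A_2$, so $c_n(f,\mathcal B)\le C_\alpha(h^{\alpha+1/2}+h^\alpha e^{-c\sqrt n})$. Taking $h=e^{-2c\sqrt n}$ gives a root-exponential bound.

**Definition 4** *An orthonormal basis of $L^2(\mathbf T)$ is a **wavelet basis** if, for all large $j$, it contains the functions*
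$$\psi_{j,k}(t)=\sum_{l\in\mathbf Z}2^{j/2}\psi(2^j(t+l)-k),\qquad0\le k<2^j,$$
*as distinct elements. Here $\psi\in L^2(\mathbf R)$ is real and $\int|\psi(x)|(1+|x|)^\eta dx<\infty$ for some $\eta>0$.*

No smoothness or moment condition is imposed, and further generators are allowed. The Haar, Daubechies, spline and smooth Meyer bases all qualify.

**Theorem 5** *In every wavelet basis $\Phi$, for almost every $t$,*
$$\sum_{n\ge1}\frac{\big(\log c_n(\sigma(\cdot-t),\Phi)\big)^2}{n^2}<\infty.\tag{6}$$
*In particular these errors are $\exp(-o(\sqrt n))$, and $n_\Phi(1,L)/L^2\to\infty$.*

*Moreover, let $1\le\omega_1\le\omega_2\le\cdots$ satisfy $\omega_{2L}=O(\omega_L)$. Some wavelet basis has $n_\Phi(1,L)=O(L^2\omega_L)$ if and only if*
$$\sum_L\frac1{L\,\omega_L}<\infty.\tag{7}$$

So wavelets can achieve the cost $L^2(\log L)^{1.01}$, but not $L^2\log L$, while $\mathcal B$ achieves $L^2$. The third result shows that no basis removes the extra factor in (5).

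**Theorem 6** *For all $K_0$ larger than a constant, every orthonormal basis $\Phi$ of $L^2(\mathbf T)$ satisfies*
$$\max_{K\le K_0}\ \max_{L_0\le L\le\log K_0}\ \frac{n_\Phi(K,L)}{KL^2}\ \ge\ c\log\log K_0 .$$

## 4 Windows

A *window* is a $C^\infty$ function $b:\mathbf R\to\mathbf C$ with
$$b=1\text{ on }(-\infty,-\tfrac16],\qquad b=0\text{ on }[\tfrac16,\infty),\qquad|b(s)|^2+|b(-s)|^2=1 .$$
The number $\|b^{(m)}\|_\infty^{1/m}$ will bound the number of coefficients per scale needed at accuracy $2^{-m}$. Constants in this section do not depend on $\rho$.

We use two classical devices. First, let $a_k>0$ with $\sum a_k\le1/200$. Let $H$ be the distribution function of $\sum a_kU_k$, where the $U_k$ are independent and uniform on $[-1,1]$. Then $H$ is smooth, varies only on $[-\frac1{200},\frac1{200}]$, and satisfies
$$H(s)+H(-s)=1,\qquad\|H^{(m)}\|_\infty\le(a_1\cdots a_m)^{-1}.\tag{8}$$
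The bound follows by differentiating each of the first $m$ convolution factors once; compare [11, §1.3].

Second, let $1=\omega_0\le\omega_1\le\cdots$ and $h>0$. On any interval, the norm
$$\|v\|_{\omega,h}=\sum_{m\ge0}\frac{h^m\|v^{(m)}\|_\infty}{m!\,\omega_m^m}$$
is submultiplicative, by Leibniz's rule. It defines a Banach algebra in which conjugation is an isometry.

**Lemma 7** *If $\omega$ is as above and $\sum_{m\ge1}1/(m\omega_m)\le D$, there is a real window $b$, varying only on $[-\frac1{200},\frac1{200}]$, with $\|b^{(m)}\|_\infty^{1/m}\le C_D\,m\,\omega_m$ for all $m\ge1$.*

**Proof.** Take $a_k=1/(200Dk\omega_k)$ and $h=1/(400D)$. By (8), $\|H\|_{\omega,h}\le2$. Then $b=\cos(\pi H/2)$ is a window, and $\|b\|_{\omega,h}\le e^\pi$. ∎

Monotonicity forces $\omega_m\ge c_D\log m$ in this lemma. The next lemma removes the logarithm for $m$ near a prescribed order $J$, while keeping control of all other orders.

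**Lemma 8** *For every integer $J\ge1$ there is a window $w_J$ such that*
$$\|w_J^{(m)}\|_\infty^{1/m}\le C\max\big(J,\ m^{3/2}J^{-1/2}\big),\qquad m\ge1,\tag{9}$$
$$\|w_J^{(m)}\|_\infty^{1/m}\le Cm\min\big(\sqrt m,\ \log(J+2)\big),\qquad1\le m<J.\tag{10}$$

**Proof.** For bounded $J$, use Lemma 7 with $\omega_m=\sqrt m$. So let $J$ be large. We first build a trigonometric polynomial that satisfies the quadratic identity exactly and is flat, where required, up to an error $e^{-cJ}$. We then remove that error.

Put $\ell=\log(J+2)$, $a=1/60$, and $E_r=\{s\in\mathbf T:ra\le|s|\le\frac12-ra\}$.

*Step 1: approximation.* Apply Lemma 7 with $\omega'_m=\min(\sqrt m,\ell)$ for $1\le m\le J$ and $\omega'_m=\sqrt m$ for $m>J$. We may take $D=5$. From the resulting $b$, form the 1-periodic function $g_0$ equal to $b(s)$ on $[-\frac14,\frac14]$ and to $b(\frac12-s)$ on $[\frac14,\frac34]$. It satisfies $g_0(s)^2+g_0(-s)^2=1$. It equals $1$ on the negative component of $E_1$ and $0$ on the positive one.

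For $m\le J$ we have $|\hat g_0(n)|\le(Cm\ell/|n|)^m$. Choosing $m=\lfloor cJ/\ell\rfloor$ with $c$ small gives
$$\sum_{|n|>J}|\hat g_0(n)|\le e^{-cJ/\ell}.$$

Consider the even kernel
$$V(s)=\cos^{2J}(\pi s)\sum_{|n|\le2J}e(ns).$$
Its Fourier coefficients are the convolution of $1_{[-2J,2J]}$ with a probability distribution on $[-J,J]$. So they lie in $[0,1]$, equal $1$ for $|n|\le J$, and vanish for $|n|>3J$. Also $|V(s)|\le Ce^{-cJ}$ for $|s|\ge a$. The real polynomial $g_1=V*g_0$ therefore obeys
$$|g_1-g_0|\le e^{-cJ/\ell}\ \text{ on }\mathbf T,\qquad|g_1-g_0|\le Ce^{-cJ}\ \text{ on }E_2 .$$

*Step 2: a nonnegative defect.* Let $\Delta(s)=1-g_1(s)^2-g_1(-s)^2$. Fix a smooth even $\chi_0:\mathbf T\to[0,1]$ equal to $1$ off $E_2$ and to $0$ on $E_3$. Put $Q=(V*\chi_0)^2$. For large $J$ we have $0\le Q\le2$ everywhere, $Q\ge\frac12$ off $E_2$, and $Q\le Ce^{-cJ}$ on $E_4$. The even polynomial
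$$\tau=2\|\Delta\|_\infty Q+\sup_{E_2}|\Delta|$$
thus satisfies
$$|\Delta|\le\tau\le Ce^{-cJ/\ell}\le1\ \text{ on }\mathbf T,\qquad\tau\le Ce^{-cJ}\ \text{ on }E_4 .$$
Set $g=(1-\tau)g_1$, which has degree at most $9J$. Its defect is
$$\Gamma(s)=1-g(s)^2-g(-s)^2=1-(1-\tau)^2(1-\Delta).$$
Since $1-\tau\le1-\Delta\le1+\tau$, we have $0\le\Gamma\le3\tau$.

*Step 3: an imaginary part.* The function $\Gamma$ is a nonnegative cosine polynomial. By the Fejér–Riesz theorem, $\Gamma(s)=|\sum_{n=0}^{18J}r_ne(ns)|^2$ with real $r_n$. Define
$$r(s)=2^{-1/2}\sum_nr_n(\cos2\pi ns+\sin2\pi ns),\qquad p=g+ir .$$
Then $r(s)^2+r(-s)^2=\Gamma(s)$. Consequently $p$ has degree at most $18J$, and
$$|p(s)|^2+|p(-s)|^2=1,\qquad\|p-g_1\|_\infty\le Ce^{-cJ/\ell},\qquad|p-g_0|\le Ce^{-cJ}\text{ on }E_4.\tag{11}$$

Bernstein's inequality gives $\|p^{(m)}\|_\infty\le(CJ)^m$, so $p$ obeys (9). To check (10), let $1\le m<J$. By Cauchy–Schwarz,
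$$\|g_1^{(m)}\|_\infty\le\sum_n|2\pi n|^m|\hat g_0(n)|\le\|g_0^{(m+1)}\|_\infty\le(Cm\omega'_m)^m .$$
By Bernstein's inequality again, $\|(p-g_1)^{(m)}\|_\infty\le(CJ)^me^{-cJ/\ell}$. Since $x^me^{-x}\le m^m$, this is at most $(Cm\ell)^m$. Since $J/\ell\ge cJ^{2/3}$, it is also at most $(Cm^{3/2})^m$. So $p$ obeys (10).

*Step 4: exact flatness.* We work in the Banach algebra on $I=[5a,6a]$ with $\omega_m=\max(1,\sqrt{m/J})$. The parameter $h$ will be fixed shortly.

Apply (8) with $a_k=1/(600\max(J,k)\,\omega_k)$, whose sum is at most $1/200$. Put $\chi(s)=H(\frac{11}2a-s)$. This function equals $1$ near $5a$ and $0$ near $6a$. For small $h$,
$$\|\chi\|_{\omega,h}\le\sum_m(600h)^m\frac{J^m+m^m}{m!}\le e^{600hJ}+2 .$$

The entire functions $p(z)$ and $p(-z)-1$ are bounded by $2e^{CJ|\operatorname{Im}z|}$. By (11) they are at most $Ce^{-cJ}$ on $[4a,7a]$. The two-constants theorem bounds them by $Ce^{-c_1J}$ on a complex neighborhood of $I$, where the neighborhood and $c_1>0$ do not depend on $J$. By Cauchy's estimates, their algebra norms are at most $Ce^{-c_1J}$ for small $h$.

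Fix such an $h$ with $600h\le c_1/2$. Then
$$u(s)=\chi(s)p(s),\qquad v(s)=\chi(s)\big(p(-s)-1\big)$$
have norms at most $Ce^{-c_1J/2}$. For large $J$, the function $W=|u|^2+|1+v|^2$ satisfies $\|W-1\|_{\omega,h}\le\frac12$. The binomial series then gives $\|W^{-1/2}\|_{\omega,h}\le2$.

Define $w_J=p$ on $[-5a,5a]$, and for $s\in I$ put
$$w_J(s)=u(s)W(s)^{-1/2},\qquad w_J(-s)=(1+v(s))W(s)^{-1/2}.$$
Extend by $0$ to the right of $6a$ and by $1$ to the left of $-6a$. Near $5a$ we have $\chi=W=1$, and near $6a$ we have $u=v=0$. So the pieces join smoothly, and $w_J$ is a window. On $\pm I$ we have $|w_J^{(m)}|\le Ch^{-m}m!\,\omega_m^m$, which gives (9) and (10) there. ∎

The imaginary part in Step 3 cannot be omitted. If $p$ were real, $p(s)+ip(-s)$ would be a unimodular trigonometric polynomial. It would then be a monomial, which is incompatible with (11) for large $J$.

## 5 The Basis

Meyer's construction [13] tolerates a different window at each scale. Given windows $b_0,b_1,\dots$, define for $\xi\ge0$
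$$\hat\varphi_j(\xi)=b_j(\xi-\tfrac12),\qquad\hat\Psi_j(\xi)=b_j(\tfrac12-\xi)\,b_{j+1}\big(\tfrac{\xi-1}2\big),$$
and extend to $\xi<0$ by conjugate symmetry. Then $\Psi_j$ is real, with spectrum in $\frac13\le|\xi|\le\frac43$. For $\xi\ge0$, the first factor of $\hat\Psi_j$ varies only on $[\frac13,\frac23]$ and the second only on $[\frac23,\frac43]$. With $t_{j,k}=(k+\frac12)2^{-j}$, put
$$\psi_{j,k}(t)=\sum_{l\in\mathbf Z}2^{j/2}\Psi_j\big(2^j(t+l-t_{j,k})\big),\qquad j\ge0,\ 0\le k<2^j.\tag{12}$$

Together with the constant $1$, these functions form an orthonormal basis, by the usual argument. Indeed $\sum_l|\hat\varphi_j(\xi+l)|^2=1$. The filter $\mu_j(\xi)=\sum_l\hat\varphi_j(2\xi+2l)$ satisfies $|\mu_j(\xi)|^2+|\mu_j(\xi+\frac12)|^2=1$. Inspection of supports gives
$$\hat\varphi_j(2\xi)=\mu_j(\xi)\hat\varphi_{j+1}(\xi),\qquad\hat\Psi_j(2\xi)=\overline{\mu_j(\xi+\tfrac12)}\,\hat\varphi_{j+1}(\xi).$$
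Hence the periodized scaling spaces are nested, and level $j$ of (12) is an orthonormal basis for the orthogonal complement of the $j$-th space in the next. The space of level $0$ consists of the constants. That of level $j$ contains all trigonometric polynomials of degree at most $2^j/3$, which proves completeness. When all the $b_j$ coincide, we have a periodic Meyer basis.

**Lemma 9** *Let $m\ge2$ and $j_K=\lceil\log_2K\rceil$. For $j_K\le j<j_K+m$, suppose that $m\le X_j\le2^m$ and that $\|b_j^{(m)}\|_\infty,\|b_{j+1}^{(m)}\|_\infty\le X_j^m$. Given $f\in\mathcal A_K$, let the index set $\Lambda$ consist of the constant term, all levels $j<j_K$, and the pairs*
$$j_K\le j<j_K+m,\qquad2^jd(t_{j,k})<40X_j/\rho .$$
*Then $\#\Lambda\le CK\sum_jX_j$, and the coefficients outside $\Lambda$ have total energy at most $C2^{-m}$.*

**Proof.** The count is immediate. Take $(j,k)\notin\Lambda$ with $j<j_K+m$, and write $X=X_j$ and $g(x)=f(t_{j,k}+2^{-j}x)$. Then
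$$\theta_{j,k}=2^{-j/2}\int_{\mathbf R}g\,\Psi_j .$$
We have $|g|\le1$ almost everywhere, and $g$ is holomorphic and bounded by $1$ in the disc $|x|<40X$.

Integration by parts gives $|\Psi_j(x)|\le2(X/2\pi|x|)^m$. Hence
$$\int_{|x|>X}|\Psi_j|\le4X(2\pi)^{-m}\le4\cdot2^{-m}.$$

Let $\chi$ be the convolution of $1_{[-15X,15X]}$ with $m$ uniform densities of half-width $5X/m$. It equals $1$ on $[-10X,10X]$ and vanishes off $[-20X,20X]$. For $l\le m$ it satisfies $|\chi^{(l)}|\le(m/5X)^l$. On its support, Cauchy's estimates give $|g^{(l)}|\le(m/20X)^l$. Thus $|(\chi g)^{(m)}|\le(m/4X)^m\le4^{-m}$. Since $2\pi|\xi|\ge1$ on the spectrum of $\Psi_j$, Plancherel's theorem gives
$$\Big|\int\chi g\,\Psi_j\Big|\le C\sqrt X\,4^{-m}\le C2^{-m}.$$
So $|\theta_{j,k}|\le C2^{-j/2}2^{-m}$, and these $m$ levels contribute energy at most $Cm4^{-m}$.

For the finer levels, use $|f|\le1$ where $d\le2h$, and $|f'|\le1/(\rho d)$ elsewhere. This gives $\|f(\cdot+h)-f\|_2^2\le CKh$. Averaging over $0<h<1/M$ yields $\sum_{|n|\ge M}|\hat f(n)|^2\le CK/M$. Take $M=2^{j_K+m}/3$. By Bessel's inequality, the levels $j\ge j_K+m$ carry energy at most $C2^{-m}$. ∎

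From now on $m=4L$, so that $C2^{-m}\le e^{-2L}$ for $L\ge L_0$. The lemma then reads
$$n_\Phi(K,L)\le CK\sum_{j_K\le j<j_K+m}X_j.\tag{13}$$
If $b_j=w_m$ for all $j$, we may take $X_j=Cm$ by (9). This completes the proof of (3).

**Proof of Theorem 3.** Let $\mathcal B$ be the basis obtained from $b_j=w_{j+1}$. By Lemma 8 we may take
$$X_j=\begin{cases}C\big(m+m^{3/2}(j+1)^{-1/2}\big),&j\le2m,\\[2pt]Cm\min\big(\sqrt m,\log(j+4)\big),&j>2m.\end{cases}$$
These numbers are at most $Cm^{3/2}\le2^m$. The levels $j\le2m$ contribute at most $Cm^2$ to the sum in (13). If $L\ge\log K$, then $j_K+m\le6L$, so no other levels occur and (4) follows. If $L<\log K$, every level in (13) is at most $C\log K$. The remaining terms then contribute at most $Cm^2\log\log(K+16)$, which proves (5).

For each fixed order of differentiation, (9) and (10) bound the derivatives of $w_J$ uniformly in $J$. Hence the $\Psi_j$ form a bounded subset of the Schwartz class. Let $(\psi'_{j,k})$ be the basis (12) for any one fixed window. Then $\langle\psi_{j,k},\psi'_{j',k'}\rangle$ vanishes for $|j-j'|>1$. Otherwise, for every $M$,
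$$|\langle\psi_{j,k},\psi'_{j',k'}\rangle|\le C_M\big(1+2^j|t_{j,k}-t_{j',k'}|\big)^{-M}.$$
The rows and columns of each block $(j,j')$ are therefore uniformly bounded in $\ell^{\min(1,p)}$. So the blocks and their transposes are uniformly bounded on $\ell^p$, for $0<p\le\infty$. Since only adjacent levels interact, the whole matrix and its transpose are bounded on $b^s_{p,q}$ and on $\ell^p$. Real interpolation gives weak $\ell^p$. ∎

## 6 Why Wavelets Fall Short

We prove Theorem 5. In this section constants may also depend on $\psi$ and $\omega$. We may assume $\eta<1/2$, and we write $N=2^j$.

*A Hardy function.* Define $\kappa$ and $G$ by
$$\hat\kappa(\xi)=1_{\{\xi>0\}}\,\xi^{-3/2}(e(\xi)-1)^3,\qquad\hat G=\hat\kappa\,\overline{\hat\psi}.$$
Both $\hat\kappa$ and its derivative lie in $L^2$. By Cauchy–Schwarz, $\int|\kappa|(1+|x|)^\eta<\infty$, and the same then holds for $G=\kappa*\psi(-\,\cdot)$. Because $\psi$ is real and nonzero, $\hat\psi$ does not vanish identically on $(0,\infty)$. So $G$ is a nonzero element of the Hardy space $H^2$. The classical theorem on the logarithmic integral gives
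$$\int_{\mathbf R}\frac{\log^+(1/|G(x)|)}{1+x^2}\,dx<\infty.\tag{14}$$

We have $\hat\sigma(n)=0$ for $n<0$, and $\hat\sigma(n)=\gamma n^{-3/2}(1+O(1/n))$ for $n\ge1$, where $\gamma=-1/(2\sqrt\pi)$. The coefficients of $\sigma(\cdot-t)$ are
$$\theta_{j,k}=N^{-1/2}\sum_{n\ge0}\hat\sigma(n)\,\overline{\hat\psi(n/N)}\,e\big(n(k-Nt)/N\big),$$
with $k$ taken modulo $N$. Their third differences have the form
$$\theta_{j,k+3}-3\theta_{j,k+2}+3\theta_{j,k+1}-\theta_{j,k}=\gamma N^{-1}G_j(k-Nt),\tag{15}$$
where $G_j$ is $N$-periodic and
$$G_j(x)=N^{-1}\sum_n\hat G(n/N)\,e(nx/N)+O(1/N).$$
The error term is uniform, because $|\hat G(\xi)|/\xi\le C\min(\xi^{1/2},\xi^{-5/2})$. The main term is the $N$-periodization of $G$. Thus, for large $j$,
$$\int_0^{j^2}|G_j-G|\le\int_{|x|\ge N/2}|G|+Cj^2/N\le CN^{-\eta}.\tag{16}$$

*The budget.* For $u\in[0,1)$, put
$$M_j(u)=1+\#\{0\le k<j^2:\ |G_j(k+u)|>N^{-\eta/2}\}.$$
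Give each integer $k\ge0$ the weight $1/((k+1)(k+2))$. Deleting any $M-1$ integers leaves total weight at least $1/M$. Therefore
$$\frac1{M_j(u)}\le\frac1{j^2}+\sum_{k<j^2}\frac{1\{|G_j(k+u)|\le N^{-\eta/2}\}}{(k+1)(k+2)}.$$
Integrate in $u$, and use (16) with Markov's inequality:
$$\int_0^1\frac{du}{M_j(u)}\le\frac1{j^2}+CN^{-\eta/2}+\int_0^\infty\frac{1\{|G(x)|\le2^{1-\eta j/2}\}}{1+x^2}\,dx .$$
By (14), the right side is summable in $j$. The fractional part $\{-2^jt\}$ is uniformly distributed when $t$ is. So for almost every $t$, the numbers $M_j=M_j(\{-2^jt\})$ satisfy
$$\sum_j1/M_j<\infty.\tag{17}$$

*Counting.* Fix such a $t$. By (15), each value counted in $M_j$ forces one of four consecutive coefficients to exceed $|\gamma|N^{-1-\eta/2}/8$. Each coefficient is used at most four times. Since $M_j\to\infty$, level $j$ has at least $M_j/5$ coefficients larger than $4^{-j}$, for all large $j$.

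Let $\nu_r$ be the total number of coefficients larger than $4^{-2^{r+1}}$. For large $r$, Cauchy–Schwarz over the levels $2^r<j\le2^{r+1}$ gives
$$4^r\le5\nu_r\sum_{2^r<j\le2^{r+1}}1/M_j .$$
By (17), summing over large $r$,
$$\sum_r4^r/\nu_r<\infty.\tag{18}$$
For $\nu_r\le n<\nu_{r+1}$ we have $4^{-2^{r+2}}<c_n\le\|\sigma\|_2$. These $n$ contribute at most $C4^r/\nu_r$ to the series (6), which therefore converges. Since $c_n$ decreases, it follows that $\log(1/c_n)=o(\sqrt n)$.

Because $\sigma(\cdot-t)/3\in\mathcal A_1$, we also have $n_\Phi(1,L)\ge\nu_r$ for $L\ge2^{r+2}$. So (18) gives both $n_\Phi(1,L)/L^2\to\infty$ and $\sum_LL/n_\Phi(1,L)<\infty$. The latter proves that (7) is necessary.

Conversely, assume (7), and use the window of Lemma 7 at every level. In (13) we may take $X_j=Cm\omega_m$. This is at most $2^m$ for large $m$, since $\omega$ grows at most polynomially. The resulting Meyer basis has $n_\Phi(1,L)=O(L^2\omega_L)$. ∎

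## 7 An Unknown Number of Singularities

An arbitrary basis has no scales and no generator. We therefore need a form of the budget that applies to one function at a time. In this section $N$ and $L$ are powers of two.

**Lemma 10** *Let $F(t)=\sum_{n\ge0}a_ne(nt)$ have energy $\beta=\|F\|_2^2\in(0,\infty)$, and suppose $\|F(\cdot+i/N)\|_2^2\ge\kappa\beta$ for some $\kappa>0$. Define*
$$x(L)=N\min\Big\{|E|:\ \int_{\mathbf T\setminus E}|F|^2\le e^{-L}\beta\Big\}.$$
*Then $\sum L/(1+x(L))\le C_\kappa$, where the sum is over those powers of two $L$ with $2(1+x(L))\le N$.*

**Proof.** It suffices to treat a finite set of such $L$. For each, let $E_L$ be a minimizing set, on which $|F|$ takes its largest values. Put $v=\frac14\sum_LL\,1_{\mathbf T\setminus E_L}$. A sum of distinct powers of two is at most twice its largest term, so
$$e^v\le1+\sum_Le^{L/2}1_{\mathbf T\setminus E_L},\qquad\text{whence}\qquad\int|F|^2e^v\le3\beta .$$

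Let $P$ be the periodic Poisson kernel at height $1/N$. It satisfies $P(t)\ge cN(1+N|t|)^{-2}$. Any arc of length $2(1+x(L))/N$ meets $\mathbf T\setminus E_L$ in at least half its measure. Hence $P*1_{\mathbf T\setminus E_L}\ge c/(1+x(L))$ everywhere.

Subharmonicity of $\log|F|$ and Jensen's inequality give
$$|F(t+i/N)|^2\le\exp\big(P*\log|F|^2(t)\big)\le e^{-P*v(t)}\;P*(|F|^2e^v)(t).$$
Integrating, we obtain $\kappa\beta\le3\beta\exp\big(-c\sum L/(1+x(L))\big)$. ∎

**Proof of Theorem 6.** Let $A$ be the maximum in the statement. Put $R=\lfloor\log_2K_0\rfloor$, and let $\mathcal L$ be the set of powers of two in $[L_1,R/8]$, where $L_1\ge L_0$ is a large constant. Then $\#\mathcal L\ge c\log\log K_0$.

*Step 1: assigning scales to basis elements.* Define
$$u_N(t)=\frac1N\sum_{n\ge1}\frac nNe^{-n/N}e(nt)=\frac{-1}{4N^2\sin^2(\pi t+i/2N)}.$$
We have $|\sin\pi w|\ge2\operatorname{dist}(w,\mathbf Z)$ for complex $w$. It follows that
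$$|u_N(z)|\le C(1+N|t|)^{-2}\quad\text{ for }|z-t|\le|t|/2.\tag{19}$$
For $\phi_i\in\Phi$, put
$$F_{i,N}(t)=N\langle\phi_i,u_N(\cdot-t)\rangle=\sum_{n\ge1}\frac nNe^{-n/N}\hat\phi_i(n)e(nt),\qquad\beta_{i,N}=\|F_{i,N}\|_2^2,$$
and let $\beta'_{i,N}\le\beta_{i,N}$ be the energy of $F_{i,N}$ at height $1/N$. The matrix $(|\hat\phi_i(n)|^2)$ is doubly stochastic. Therefore
$$\sum_N\beta_{i,N}\le C,\qquad\sum_i\beta_{i,N}\le CN,\qquad\sum_i\beta'_{i,N}\ge cN.\tag{20}$$
Let $I_N=\{i:\beta'_{i,N}\ge\kappa\beta_{i,N}>0\}$. For a small absolute constant $\kappa$, (20) gives
$$\sum_{i\in I_N}\beta_{i,N}\ge cN.\tag{21}$$

For $i\in I_N$, let $x_{i,N}(L)$ be the quantity in Lemma 10. Define
$$y_{i,N}(L)=\min\big(x_{i,N}(L),L^2\big),\qquad Y_N(L)=\frac1N\sum_{i\in I_N}\beta_{i,N}\,y_{i,N}(L).$$
Suppose $N\ge2^{R/2}$, so that $2(1+L^2)\le N$ for $L\in\mathcal L$. Lemma 10 applies to every $L\in\mathcal L$ with $x_{i,N}(L)\le L^2$, and for large $L_1$ it forces $x_{i,N}(L)\ge1$. The other $L$ have $L/y_{i,N}(L)=1/L$. Hence $\sum_{L\in\mathcal L}L/y_{i,N}(L)\le C$. By Cauchy–Schwarz and (21),
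$$\sum_{L\in\mathcal L}\frac{Y_N(L)}L\ge c\,(\#\mathcal L)^2,\qquad N\ge2^{R/2}.\tag{22}$$

*Step 2: a random object.* Fix $L\in\mathcal L$ and $K=2^r$ with $0\le r\le R$. Let $\mathcal N$ consist of the $L$ powers of two in $(2^LK,4^LK]$. For $0\le k<K$, choose $t_k$ independently and uniformly in $[k/K,(k+1)/K)$. With independent random signs, put
$$f=\frac{c_0}L\sum_k\sum_{N\in\mathcal N}\pm\,u_N(\cdot-t_k).$$
We have $\sum_k(1+K|t-t_k|)^{-2}\le C$. So (19) shows that $f\in\mathcal A_K$ if $c_0$ is a small absolute constant. Take $\delta^2=e^{-6L}/K$. Since $3L\le\log K_0$, (1) gives
$$Z(\delta,f)\le n_\Phi(K,3L)+K\le K(9AL^2+1).\tag{23}$$

Let $z_i=\mathbb E\min(1,|\langle f,\phi_i\rangle|^2/\delta^2)$. Fix $N\in\mathcal N$ and $i\in I_N$, and abbreviate $F=F_{i,N}$, $\beta=\beta_{i,N}$ and $y=y_{i,N}(L)$. Put $\lambda=LN\delta/c_0$. For large $L_1$ we have $\lambda^2\le Ne^{-3L}$.

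The variables $\zeta_k=\min(1,|F(t_k)|^2/\lambda^2)$ are independent, and
$$\sum_k\mathbb E\zeta_k=Kq,\qquad q=\int_{\mathbf T}\min(1,|F|^2/\lambda^2).$$
Apply (2) conditionally on the $t_k$, and use $\min(1,\sum\zeta_k)\ge1-\prod(1-\zeta_k)$. This gives
$$z_i\ge c(1-e^{-Kq})\ge c\min(1,Kq).$$

Consider the energy of $F$ on the set $\{|F|\le\lambda\}$. If it is at most $e^{-L}\beta$, then $q\ge|\{|F|>\lambda\}|\ge y/N$. If it is larger, then $q\ge e^{-L}\beta/\lambda^2\ge e^{2L}\beta/N$. As $Ky/N\le L^22^{-L}\le1$, in both cases
$$z_i\ge c\,\frac KN\min(y,e^{2L}\beta).$$
Now $\beta y\le(\beta+L^2e^{-2L})\min(y,e^{2L}\beta)$. Therefore
$$\frac KN\,\beta_{i,N}\,y_{i,N}(L)\le Cz_i\big(\beta_{i,N}+L^2e^{-2L}\big).$$
Sum over $N\in\mathcal N$ and $i\in I_N$. Using the first bound in (20), and then (23), we get
$$\sum_{N\in\mathcal N}Y_N(L)\le\frac CK\sum_iz_i\le C(AL^2+1).\tag{24}$$

*Step 3: varying $K$.* For fixed $L$, each $N=2^j$ with $R/2\le j\le R$ belongs to $\mathcal N$ for exactly $L$ values of $r\in[0,R]$. Summing (24) over $r$ and dividing by $L^2$ gives
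$$\sum_{R/2\le j\le R}\frac{Y_{2^j}(L)}L\le CR\,(A+L^{-2}).$$
Sum over $L\in\mathcal L$ and compare with (22). We find $cR(\#\mathcal L)^2\le CR(A\,\#\mathcal L+1)$. For large $K_0$, this forces $A\ge c\,\#\mathcal L$. ∎

## 8 Optimal Recovery and Statistical Estimation

The separation between $\mathcal B$ and wavelets persists in the other two problems of [8]. In this section, functions and bases are real.

Under noise bounded by $\delta$ in each coordinate, soft thresholding has worst-case squared error $\sum_i\min(\theta_i^2,4\delta^2)$ [8, §2]. Under Gaussian noise $y_i=\theta_i+\epsilon z_i$, the sum $\sum_i\min(\theta_i^2,\epsilon^2)$ is the risk of an oracle that knows which coordinates to keep.

In $\mathcal B$, by (1) and (4), the latter sum is at most $CK\epsilon^2\log^2(1/\epsilon)$ on $\mathcal A_K$, for small $\epsilon\le1/K$. In any wavelet basis,
$$\frac{\sup_{f\in\mathcal A_1}\sum_i\min(\theta_i^2,\epsilon^2)}{\epsilon^2\log^2(1/\epsilon)}\longrightarrow\infty,\qquad\epsilon\to0.\tag{25}$$
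Indeed, (18) gives $\nu_r/4^r\to\infty$, and each large coefficient of $\sigma(\cdot-t)$ produces one for its real or its imaginary part. The same two statements hold for the recovery error, with $\epsilon=2\delta$.

In $\mathcal B$, the optimal order is reached without an oracle, by block thresholding in the manner of [2].

**Theorem 11** *For small $\epsilon$ and all $K\le1/\epsilon$, the minimax mean squared error over the real members of $\mathcal A_K$ has order $K\epsilon^2\log^2(1/\epsilon)$. A block thresholding rule in $\mathcal B$, depending only on $\epsilon$, attains this order.*

**Proof.** In Lemma 2, take $M=\lfloor\frac18\log(1/\epsilon)\rfloor$. The hypercube then has half-side at least $\epsilon$. The minimax risk over a hyperrectangle with half-sides $\tau_i$ is at least $c\sum\min(\tau_i^2,\epsilon^2)$ [9], and white noise is invariant under rotations. This proves the lower bound.

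For the upper bound, let $L=\lceil\log(1/\epsilon)\rceil$, and estimate the levels $j\ge6L$ by zero. Cut every other level into consecutive blocks of length $L$, allowing one shorter block per level. The constant term is a block by itself. To each block apply
$$T(y)=(1-\lambda/\|y\|)_+\,y,\qquad\lambda=4\epsilon\sqrt L .$$
This map is 1-Lipschitz and moves points by at most $\lambda$. So on each block,
$$\|T(\theta+\epsilon z)-\theta\|\le2\min(\|\theta\|,\lambda)+(\epsilon\|z\|-\lambda)_+ .$$
By Gaussian concentration, the last term has mean square at most $2\epsilon^2e^{-9L/2}$. There are at most $2^{6L}$ blocks, so these terms contribute $O(\epsilon^2)$.

Let $\Lambda$ be the set of Lemma 9, with the $X_j$ used to prove (4). It has at most $CKL^2$ elements and lies below level $6L$. At each level it is a union of at most $K$ cyclic intervals. It therefore meets at most $CKL$ blocks, each of which costs $O(\lambda^2)$. All remaining coefficients have total energy at most $e^{-2L}\le\epsilon^2$. The risk is thus at most $CKL^2\epsilon^2$. ∎

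## 9 Discussion

### 9.1 Theoretical Implications

Our results agree with the theorems of [8] and show how far they can be sharpened. The bases $\mathcal B$ and Meyer's are unconditional for the same Besov classes and assign the same critical exponent to every class. Yet for a typical translate of $\sigma$, the error in Meyer's basis is eventually larger than every fixed positive power of the error in $\mathcal B$.

Suppose we read "best" in Mallat's Heuristic as "using the fewest coefficients, up to a constant factor". For a bounded number of analytic singularities, a best basis exists and is not a wavelet basis. Uniformly over all numbers of singularities and all accuracies, Theorem 6 shows that no orthonormal basis is best.

### 9.2 Practical Implications

The saving over the best wavelets is roughly a factor $\log\log(1/\varepsilon)$ in the number of coefficients, and we have not tried to make the constants small. We claim no gain at ordinary precision. By the proof of (3), a Meyer wavelet tuned to one known accuracy already has the optimal order at that accuracy.

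We have not determined the best constant in $\exp(-c\sqrt n)$. Also, the proof of Theorem 5 uses a branch point, so it does not settle the case of functions whose pieces continue analytically across their breakpoints.

### 9.3 Relation to Other Work

Optimality theorems for a basis aligned with a class go back to Kashin [12] and Donoho [8], and were extended to $L^p$ by DeVore, Petrova and Temlyakov [6]. Lemma 2 applies their method and is not new in substance. Root-exponential widths for analytic classes with fixed singular points were studied by Burchard and Höllig [1].

The root-exponential rate for approximants adapted to the singularity is classical [15, 7]. Among fixed redundant systems, Dahlke, Raasch and Sieber [4] obtained stretched-exponential rates for a model singularity using quarklet frames. Mhaskar and Prestin [14] built exponentially localized polynomial kernels and frames for piecewise analytic functions. The kernel $V$ in Lemma 8 uses their device of multiplying a reproducing kernel by a fast decreasing polynomial.

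It is well known that an orthonormal wavelet cannot combine exponential decay with bounded derivatives of all orders [5, §5.5]. Dziubański and Hernández [10] constructed band-limited wavelets with subexponential decay, and Moritoh and Tomoeda [16] refined the decay rate. Lemma 7, which gives the sufficiency of (7), is essentially their construction. Those results concern the size of $\psi(x)$ as $|x|$ grows. Theorem 5 concerns the number of large coefficients, wherever they lie, and assumes no smoothness.

Scale-dependent generators were studied by Cohen and Dyn [3], among others. Fejér–Riesz factorization is the basic tool in Daubechies' construction [5]. In Lemma 8 we apply it only to a small defect, which is what preserves uniform smoothness and hence the Besov theory. The cutoffs of prescribed order in Sections 4 and 5 are those of Ehrenpreis and Hörmander [11].
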